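\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\abs}{\mathsf{abs}}
\newcommand{\ReLU}{\mathsf{ReLU}}
\newcommand{\Ptr}{\mathsf{POINTER}}
\newcommand{\Fold}{\mathsf{FOLD}}

\title{Depth hierarchy of linear Recurrent Neural Networks\\ with Pfaffian activation functions at infinite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear Recurrent Neural Networks (RNNs), such as Mamba and DeltaNet, can be trained in parallel because their state updates compose. With sufficiently general transition matrices they recognize every regular language, which raises the question of whether a stack of linear layers can replace a nonlinear recurrence. For unrestricted transitions, the available negative answers either assume a conjecture in complexity theory or limit the numerical precision. We remove both assumptions. We show that an explicit task on $n$ tokens, which $L+1$ linear layers of dimension one solve exactly, requires size $n^{\Omega(10^{-L})}$ with $L$ layers, even to beat random guessing by a constant. The bound holds in exact real arithmetic, for arbitrary real weights, dense input--dependent transitions and Pfaffian activations such as the exponential, softplus, SiLU and GELU. A bound of the same form holds, at every depth, for a fixed one--counter language over three letters that a single nonlinear recurrent unit recognizes. The proof removes one layer at a time by projection, and controls the resulting sets by counting critical values of Pfaffian functions.
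\end{abstract}

\section{Introduction}\label{sec:intro}

The cost of training on long sequences has made parallelism a central requirement for neural architectures, and much theoretical work asks what is lost by imposing it. Classical Recurrent Neural Networks (RNNs) apply a nonlinear map to their state at each step. They can implement counters \cite{weiss} and, with unbounded precision, Turing machines \cite{siegelmann}, but they are evaluated one token at a time. \textit{Linear RNNs} \cite{mamba,gla,deltanet,rwkv} use updates that are affine in the state, and place all the nonlinearities between the layers. The effect of a block of tokens on one layer is then a single affine map, so that the layer can be evaluated by a parallel scan.

Linear RNNs with diagonal transitions are known to fail on certain finite automata \cite{illusion,sarrof,shakerinava}. Richer transitions remove this obstacle, and all regular languages become recognizable \cite{grazzi,rwkv}. It remains to understand whether linearity itself is a limitation, once the matrices are unrestricted and several layers are stacked. Two kinds of evidence say that it is. Circuit complexity separates linear from nonlinear RNNs, provided that certain complexity classes are distinct \cite{merrill26}. Communication complexity gives lower bounds for multi--layer models, provided that every number has few bits \cite{zubic26}. To our knowledge, no published separation is free of both assumptions. The choice of arithmetic matters here, since it can change the expressive power of an architecture \cite{nowak}.

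Exact arithmetic presents two difficulties. First, one real coordinate of one linear layer can store the entire input, so there is no information bottleneck. A lower bound must show that the stored information cannot be extracted. Second, the gates used in practice are transcendental, so arguments based on degrees or on linear regions do not apply. We address both difficulties through the theory of \textit{Pfaffian functions}, and obtain the following results.
\begin{itemize}
\item We prove a polynomial lower bound on the size of any $L$--layer linear RNN that follows a pointer through $L$ random tables with a constant advantage over guessing. No assumption is made on the precision, the weights, the margin or the transition matrices. The bound extends to nonlinear scans, such as M\"obius and max--plus recurrences.
\item We deduce that the depth hierarchy is strict at every level: with one more layer, the same task is solved by a network whose size does not depend on the input length.
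\item We separate linear from nonlinear RNNs unconditionally. Deciding whether a sequence of increments, decrements and absolute values ends at zero takes one nonlinear unit, whereas linear RNNs of any fixed depth need size polynomial in the length. Thus no fixed linear RNN recognizes this deterministic one--counter language.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:notation} defines the model and the task. The results are stated and commented on in Section~\ref{sec:main}. Section~\ref{sec:discussion} describes their limits and some open questions.

\section{Related Work}\label{sec:related}

Three lines of research bear on our results and on their proofs.

\paragraph{Expressivity of linear RNNs ---}
Recurrences computable by weighted automata were compared with nonlinear ones in \cite{hierarchy}. In \cite{illusion}, diagonal and time--invariant models with logarithmic precision are placed in $\mathsf{TC}^0$. Unconditional limitations at finite precision, for diagonal matrices or restricted spectra, are proved in \cite{sarrof,grazzi,shakerinava}, and continuous stacks of block triangular layers are treated in \cite{orbit}. The hard tasks in these last four works are regular, so they are not hard for dense transitions. General linear RNNs are studied in \cite{merrill26}, where they are simulated by arithmetic circuits of logarithmic depth, while nonlinear RNNs are shown to solve problems complete for logarithmic space. The separation that follows is conditional. Ours is unconditional, and has no consequence for complexity classes, because it also uses the fact that the network reads its input once with a state of small dimension.

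\paragraph{Communication lower bounds ---}
Pointer chasing is the classical hard problem for protocols with few rounds \cite{nisan}. Function composition was used against one--layer transformers in \cite{peng} and against state--space models in \cite{zubic25}. The work closest to ours is \cite{zubic26}, which uses composition tasks to separate multi--layer state--space models from streaming algorithms. For multi--layer decoder--only transformers, a polynomial lower bound is proved in \cite{chen}, from which we borrow the idea of input blocks whose lengths decrease rapidly. All these arguments count the bits that cross between blocks, and their bounds vanish as the precision grows.

\paragraph{VC dimension and Pfaffian functions ---}
Khovanskii \cite{khovanskii} bounded the number of connected components of sets defined by Pfaffian equations. Karpinski and Macintyre \cite{km} derived from this a polynomial bound on the VC dimension of sigmoidal networks. We use two of their devices: one variable is introduced for each unit, and only as many conditions as there are parameters, roughly, are examined at once. The VC dimension governs one--way communication under product distributions \cite{knr}, and it has been used to obtain lower bounds for sigmoidal circuits \cite{koiran} and real--valued transformers \cite{strassen,dooley}. Our argument needs such a bound at each of $L$ cuts of the input, for sets defined by nested projections. Betti numbers of projections of Pfaffian sets are bounded in \cite{gvz} through a spectral sequence. We use instead a direct argument, based on an optimality condition in the style of Clarke \cite{clarke}, which allows exponentially many conditions between consecutive projections.

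\section{Notation and basic concepts}\label{sec:notation}

We write $[m]=\{1,\dots,m\}$ and denote the Euclidean norm by $|\cdot|$.

\paragraph{Pfaffian functions ---}
Analytic functions $g_1,\dots,g_r$ on $\R^q$ form a \textit{Pfaffian chain} of length $r$ and degree $\alpha$ if every partial derivative of each $g_i$ is a polynomial of degree at most $\alpha$ in the variables and in $g_1,\dots,g_i$. A polynomial of degree at most $\beta$ in the variables and in the chain is a \textit{Pfaffian function} of format $(\alpha,\beta,r)$. We fix a finite set $\cA$ of Pfaffian functions $\R\to\R$ that contains $\exp$, $\arctan$ and $\operatorname{erf}$. The constants $c$, $C$ and $N_0$ depend only on $\cA$, and $C$ may change from line to line.

\paragraph{Circuits ---}
A \textit{smooth circuit} is a straight--line program built from real inputs, arbitrary real constants, the operations $+,-,\times$ and the functions in $\cA$. A \textit{circuit} may also use the reciprocal, the sign function and the inverses of the strictly monotone functions in $\cA$. It is evaluated exactly, and computes a partial map. Its \textit{size} is the number of its gates, including inputs and outputs.

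The logarithm, the square root, $\max$, $\ReLU$, $\tanh$, the sigmoid, softplus, SiLU and GELU have circuits of constant size, as do sine and cosine on any fixed bounded interval. Hence multilayer perceptrons, gating, normalization, softmax and argmax are circuits, of size proportional to their usual operation count.

\paragraph{Linear RNNs and scan networks ---}
A \textit{scan} is a circuit $\Phi(\mu,h)$, with a parameter $\mu\in\R^p$, a state $h\in\R^d$ ($d\ge1$) and values in $\R^d$, that is closed under composition. That is, for all $\mu,\mu'$ there exists $\mu''$ such that
\begin{equation}\label{eq:scan}
\Phi(\mu'',h)=\Phi\big(\mu',\Phi(\mu,h)\big)\quad\text{for every $h$ at which the right side is defined.}
\end{equation}
The main example is $\Phi((A,b),h)=Ah+b$. M\"obius updates, as used in \cite{kla}, and max--plus updates are also scans.

A \textit{scan network} with $L$ layers reads a word $a_1\cdots a_n$. Starting from arbitrary fixed states $h_0^1,\dots,h_0^L$, it computes
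\begin{equation}\label{eq:update}
\mu_t^\ell=\Gamma^\ell_{t,a_t}\big(h_{t-1}^1,h_t^1,\dots,h_{t-1}^{\ell-1},h_t^{\ell-1}\big),
\qquad
h_t^\ell=\Phi_\ell\big(\mu_t^\ell,h_{t-1}^\ell\big),
\end{equation}
for $t\in[n]$ and $\ell\in[L]$, and it returns $\mathsf{READOUT}(h_n^1,\dots,h_n^L)$. Here each $\Phi_\ell$ is a scan, while $\Gamma^\ell_{t,a}$ and $\mathsf{READOUT}$ are arbitrary circuits. We only require them to be defined along the runs on the inputs of the task. The \textit{size} of the network is
\[
s=\max_{t,a}\ \sum_{\ell=1}^L\Big(\operatorname{size}(\Gamma^\ell_{t,a})+\operatorname{size}(\Phi_\ell)\Big)+\operatorname{size}(\mathsf{READOUT}).
\]
A \textit{linear RNN} is a scan network whose scans are all affine. If its total state dimension is $D$ and its position--wise maps take $W$ operations, then $s=O(D^2+W)$.

The model includes Mamba \cite{mamba}, gated linear attention \cite{gla}, DeltaNet \cite{deltanet} and RWKV--7 \cite{rwkv}, with any pattern of residual connections. A short convolution, or softmax attention over a sliding window, counts as one linear layer that stores the window. Since a different circuit is allowed for each position and each token, the embeddings and positional encodings are unrestricted. The whole network may also depend on $n$.

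\paragraph{The pointer task ---}
For integers $L\ge1$ and $N\ge2$, let
\begin{equation}\label{eq:sizes}
m_j=N^{2\cdot10^{L+1-j}}\quad(j\in[L]),\qquad m_{L+1}=2 .
\end{equation}
Thus $m_L=N^{20}$, and $m_j=m_{j+1}^{10}$ for $j<L$. An instance of $\Ptr(L,N)$ consists of a pointer $x_1\in[m_1]$ and tables $f_j:[m_j]\to[m_{j+1}]$ for $j\in[L]$. We set $x_{j+1}=f_j(x_j)$, and the required answer is $x_{L+1}$. In a \textit{random instance}, $x_1$ and all the table entries are independent and uniform.

The instance is presented as a word $E_0(x_1)E_1(f_1)\cdots E_L(f_L)$. The encoding is \textit{admissible} if the length of each block depends only on its index $j$, and lies between $1$ and $m_j^2$ when $j\ge1$. In the \textit{plain} encoding, $E_0(x)$ is the single token $(0,0,x)$, and $E_j(f)$ lists the tokens $(j,i,f(i))$ for $i\in[m_j]$.

\section{Theoretical results}\label{sec:main}

This section states the lower bounds and explains the argument. Complete proofs are given in Appendix~\ref{app:proofs}.

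\subsection{Bounds based on the number of layers}

The main theorem says that a small network with $L$ layers cannot follow a pointer through $L$ tables, even on average.

\begin{theorem}\label{th:main}
There is a constant $N_0$ such that the following holds for all $L\ge1$ and $N\ge N_0$. Under any admissible encoding, a scan network with $L$ layers and size at most $N$ answers a random instance of $\Ptr(L,N)$ correctly with probability at most
\[
\frac12+\frac1N .
\]
\end{theorem}

The failure is not caused by a lack of memory. With $b=m_1+1$, a single layer of running sums can store $x_1$ and the numbers $H_j=\sum_i f_j(i)\,b^{i}$, which determine the instance. Since $f_j(x)=\lfloor H_jb^{-x}\rfloor-b\lfloor H_jb^{-x-1}\rfloor$, a readout of size $O(L)$ would solve the task if it had a floor gate. Some restriction on the gates is therefore necessary.

The next theorem shows that the number of layers in Theorem~\ref{th:main} cannot be increased.

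\begin{theorem}\label{th:hierarchy}
Let $L\ge1$ and $N\ge N_0$, and let $n$ be the length of the plain encoding of $\Ptr(L,N)$.
\begin{enumerate}
\item A linear RNN with $L+1$ layers of dimension one, $\ReLU$ activations and size $O(L)$ solves every instance.
\item Every scan network with $L$ layers that solves at least two thirds of the instances has size
\[
s>(n/2)^{1/(2\cdot10^L)} .
\]
\end{enumerate}
\end{theorem}

The network in the first item only computes running sums. Hence one additional layer of the simplest kind cannot be replaced cheaply by dense transitions, gating and unlimited precision together. Table~\ref{tab:comparison} compares our assumptions with those of earlier limitations.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|c|}\hline
\textbf{Transitions} & \textbf{Arithmetic} & \textbf{Unconditional} & \textbf{References}\\ \hline\hline
\multicolumn{4}{|c|}{Restricted transitions}\\ \hline
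Diagonal or time--invariant & Logarithmic precision & no & \cite{illusion}\\ \hline
Diagonal or restricted spectrum & Finite precision & yes & \cite{sarrof,grazzi,shakerinava}\\ \hline\hline
\multicolumn{4}{|c|}{General transitions}\\ \hline
Affine & Rational & no & \cite{merrill26}\\ \hline
Affine & Bounded number of bits & yes & \cite{zubic26}\\ \hline
Affine, or any other scan & Exact reals, Pfaffian gates & yes & \textbf{this work}\\ \hline
\end{tabular}
\caption{Settings in which limitations of multi--layer linear RNNs have been proved. A result is unconditional if it does not rely on a conjecture in complexity theory.}
\label{tab:comparison}
\end{table}

The proof of Theorem~\ref{th:main} goes backwards through the input and discards one layer for each table. Suppose that, after table $j$, the state of the first $j$ layers determines a short list of candidates for $x_{j+1}$. Before the table, write the state of these layers as $(u,w)$, where $w$ belongs to layer $j$. We put $x$ on the list of $u$ if \textit{some} $w$ makes $f_j(x)$ a candidate for unusually many tables $f_j$. Once $u$ is fixed, Eq.~\eqref{eq:scan} shows that a table acts on all values of $w$ through a single vector of at most $s$ real numbers. This vector may encode the table completely. However, Khovanskii's bound limits the number of ways in which it can affect the candidates, so it can serve only a few pointers, and the list of $u$ is short. After $L$ steps no layer is left, and the list is a fixed small set, which is unlikely to contain $x_1$.

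The main technical point is that each step adds an existential quantifier over $w$ and a threshold over exponentially many tables. We show that the logarithm of the number of membership patterns of the resulting sets still grows only polynomially at each step. The table sizes in Eq.~\eqref{eq:sizes} are chosen to stay ahead of this growth.

\subsection{Bounds based on the input length for a fixed language}

The pointer task depends on $L$ and has a growing alphabet. Both features can be removed. Read a word over $\{\inc,\dec,\abs\}$ as a program acting on an integer $v$, initially $0$, where the three letters replace $v$ with $v+1$, $v-1$ and $|v|$. Let $\Fold$ be the set of words whose final value is $0$. A network \textit{decides} $\Fold$ if it returns $1$ on these words and $2$ on the others.

A deterministic one--counter automaton recognizes $\Fold$ in real time, by keeping $|v|$ in its counter and the sign of $v$ in its finite control. The value is also computed, at all lengths, by the single gated nonlinear unit
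\begin{equation}\label{eq:unit}
h_t=h_{t-1}+\mathbf 1[a_t=\inc]-\mathbf 1[a_t=\dec]+2\cdot\mathbf 1[a_t=\abs]\,\ReLU(-h_{t-1}),
\end{equation}
which only handles integers of $O(\log n)$ bits.

\begin{theorem}\label{th:fold}
There is a constant $c>0$ such that, for all $L,n\ge1$, every scan network with $L$ layers that decides $\Fold$ on the words of length $n$ has size
\[
s\ge c\,n^{1/(4\cdot10^L)} .
\]
In particular, networks of size $(\log n)^{O(1)}$ need $\Omega(\log\log n)$ layers.
\end{theorem}

Thus no linear RNN of fixed size can reproduce Eq.~\eqref{eq:unit}, even if its real weights are chosen anew for each length. A short chain of thought does not help either. In the architectures listed in Section~\ref{sec:notation}, $k$ steps of greedy generation after the input can be absorbed into $\mathsf{READOUT}$. This multiplies the size by $O(k)$ when the vocabulary is fixed, so the bound then applies to $ks$, up to a constant.

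\section{Discussion}\label{sec:discussion}

We have proved polynomial size lower bounds for linear RNNs of every fixed depth, in exact arithmetic and with the activation functions used in practice. They give a strict depth hierarchy and an unconditional separation from nonlinear recurrence. The only property of the recurrence that we use is Eq.~\eqref{eq:scan}, so the limitation cannot be removed by designing a richer scan from the same gates.

Several questions remain. We have not optimized the base $10$, but our method loses a constant factor in the exponent at each layer, and we do not know the true complexity of $\Fold$ at a given depth. The results do not cover periodic activations with unbounded arguments, or rounding of the state after every step, which can violate Eq.~\eqref{eq:scan}. Finally, the proof relies on information flowing from long blocks to short ones. Global softmax attention and bidirectional layers let a long block process information from a short one, and lower bounds for them in exact arithmetic seem to require a different idea.

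\appendix
\section{Proof of the main results}\label{app:proofs}

We first recall three known facts. We then prove a counting bound for sets defined by nested projections, and apply it to scan networks.

\subsection{Notation and results from the literature}

\subsubsection*{Counting connected components}

\begin{theorem}[\cite{khovanskii,gv}]\label{th:khovanskii}
The common zero set of finitely many Pfaffian functions on $\R^q$, with a common chain and format $(\alpha,\beta,r)$, has at most
\[
2^{r(r-1)/2+1}\,\beta\,(\alpha+2\beta-1)^{q-1}\big((2q-1)(\alpha+\beta)-2q+2\big)^{r}
\]
connected components.
\end{theorem}

\subsubsection*{Selecting a curve}

A set or function is \textit{definable} if it is first--order definable, with real parameters, in $(\R,+,\times,<,\cA)$. This structure is o--minimal \cite{wilkie}. Definable choice and the piecewise differentiability of definable functions of one variable \cite[Chapters 6 and 7]{vdd} give the following statement.

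\begin{theorem}[\cite{wilkie,vdd}]\label{th:curve}
Let $S\subseteq(0,1)\times\R^q$ be definable, with at least one point above every $t\in(0,1)$. Then $S$ contains the graph of a continuously differentiable map $(0,t_0)\to\R^q$, for some $t_0>0$.
\end{theorem}

\subsubsection*{A maximal inequality}

Suppose that each of $Z_1,\dots,Z_\Pi$ is a sum of $k$ independent variables with values in $[0,1]$ and means at most $\rho$. The sums may depend on one another. Hoeffding's lemma gives the standard bound
\begin{equation}\label{eq:hoeffding}
\E\max_i Z_i\le\rho k+\sqrt{(k\ln\Pi)/2}.
\end{equation}

\subsection{Counting patterns of projected sets}

\begin{lemma}\label{lem:circuit}\leavevmode
\begin{enumerate}
\item For every circuit $\Gamma$ of size $g$ there is a smooth circuit $\Psi_\Gamma(\xi,\xi',v)\ge0$ of size at most $Cg$ with the following property: $\Gamma(\xi)$ is defined and equal to $\xi'$ if and only if $\Psi_\Gamma(\xi,\xi',v)=0$ for some $v$.
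\item A real--valued smooth circuit of size $g$ has at most $2^{Cg^2}$ critical values.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, introduce a variable for each gate and let $\Psi_\Gamma$ be a sum with one nonnegative term per gate. Let $b$ be the variable of a gate and $a,a'$ those of its arguments. A smooth gate $\varphi$ contributes $(b-\varphi(a,a'))^2$, a reciprocal contributes $(ab-1)^2$, and an inverse $\sigma^{-1}$ contributes $(\sigma(b)-a)^2$. A sign gate uses one more variable $e$ and contributes
\[
(a^2+b^2)\,\big((e^2a-1)^2+(b-1)^2\big)\,\big((e^2a+1)^2+(b+1)^2\big).
\]
The variables of the output gates are $\xi'$, and the remaining new variables form $v$.

For the second item, list the gates in order of evaluation, as functions of the inputs. Before each gate $\sigma(a)$ with $\sigma\in\cA$, insert the chain of $\sigma$ composed with $a$. By the product and chain rules, this list is a Pfaffian chain of length $O(g)$. Each gate raises the degree by at most an additive constant, so the degree is $O(g)$. The partial derivatives of the output are polynomials of degree $O(g)$ in this chain. By Theorem~\ref{th:khovanskii}, the critical set has at most $2^{Cg^2}$ connected components. The image of each component is an interval, which has measure zero by Sard's theorem and is therefore a point.
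\end{proof}

We describe functions that need not be smooth through critical values of smooth ones. Let $F:\R^p\to\R$ be continuous and definable, and let $\cL$ be a finite list of real--valued smooth circuits $\Lambda(y,z)$. Here $y\in\R^p$, and $z$ is a possibly empty tuple of auxiliary variables. A \textit{certificate} for $F$ at $y$ is a pair $(\Lambda,z)$, with $\Lambda\in\cL$, such that
\[
\Lambda(y,z)=F(y),\qquad \nabla_z\Lambda(y,z)=0 .
\]
The list $\cL$ \textit{certifies} $F$ if, for every bounded $B\subseteq\R^p$, there is $r$ such that every $y\in B$ has a certificate with $|z|\le r$.

\begin{lemma}\label{lem:min}
Let $\cL$ certify $F:\R^p\times\R^d\to\R$. Suppose that $F(y,w)\to\infty$ as $|w|\to\infty$, uniformly for $y$ in bounded sets. Then $G(y)=\min_wF(y,w)$ is continuous and definable, and it is certified by the list $\cL^{[d]}$ of all the functions
\begin{equation}\label{eq:lagrangian}
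\Lambda_0(y,w,z_0)+\sum_{i=1}^d\lambda_i\big(\Lambda_i(y,w,z_i)-\Lambda_0(y,w,z_0)\big),\qquad\Lambda_0,\dots,\Lambda_d\in\cL,
\end{equation}
with auxiliary variables $w,z_0,\dots,z_d,\lambda_1,\dots,\lambda_d$. This list has $|\cL|^{d+1}$ members. If the members of $\cL$ have size at most $T$, those of $\cL^{[d]}$ have size at most $5(d+1)T$.
\end{lemma}

\begin{proof}
Let $y$ range over a bounded set $B$. The minimizers of $F(y,\cdot)$ lie in a fixed ball $|w|\le r_0$, so $G$ is continuous. It is clearly definable. Let $r$ be a bound for certificates of $F$ on $B\times\{|w|\le r_0+1\}$. In this proof we only consider certificates with $|z|\le r$.

Fix $y\in B$ and a minimizer $w^*$. The set
\[
K=\{\nabla_w\Lambda(y,w^*,z)\;:\;(\Lambda,z)\text{ is a certificate at }(y,w^*)\}
\]
is nonempty and compact. We claim that its convex hull contains $0$. If not, there is a unit vector $e$ with $\langle\kappa,e\rangle<0$ for all $\kappa\in K$. Since $F$ is continuous and $\cL$ is finite, any sequence of certificates at points tending to $(y,w^*)$ has a subsequence converging to a certificate at $(y,w^*)$. Hence, for all small $t>0$, every certificate at $(y,w^*+te)$ satisfies $\langle\nabla_w\Lambda,e\rangle<0$.

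Apply Theorem~\ref{th:curve} to the set of certificates at the points $(y,w^*+te)$, $0<t<1$. To do so, record the index of $\Lambda$ as an integer coordinate and pad $z$ with zeros. We obtain a single $\Lambda$ and a differentiable curve $z(t)$ such that $(\Lambda,z(t))$ is a certificate at $(y,w^*+te)$ for all small $t>0$. Since $\nabla_z\Lambda$ vanishes along the curve,
\[
\frac{d}{dt}F(y,w^*+te)=\frac{d}{dt}\Lambda\big(y,w^*+te,z(t)\big)=\langle\nabla_w\Lambda,e\rangle<0
\]
for all small $t>0$. As $F$ is continuous at $(y,w^*)$, this contradicts the minimality of $w^*$ and proves the claim.

By Carath\'eodory's theorem, there are certificates $(\Lambda_i,z_i)$ at $(y,w^*)$ and weights $\lambda_i\ge0$, for $i=0,\dots,d$, such that $\sum_i\lambda_i=1$ and $\sum_i\lambda_i\nabla_w\Lambda_i(y,w^*,z_i)=0$. Consider the function \eqref{eq:lagrangian} at this point. All the $\Lambda_i$ equal $G(y)$, so its value is $G(y)$ and its derivatives in $\lambda_1,\dots,\lambda_d$ vanish. Its derivatives in $z_i$ vanish by the definition of a certificate, and those in $w$ vanish by the choice of the weights. All the auxiliary variables are bounded in terms of $B$. The last two statements of the lemma are read off from Eq.~\eqref{eq:lagrangian}.
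\end{proof}

A set $X\subseteq\R^p$ has \textit{complexity at most $T$} if $X=\{F\le0\}$, where $F$ is certified by a list of at most $2^T$ smooth circuits, each of size at most $T$. In particular, $p\le T$. The zero set of a nonnegative smooth circuit of size $g$ has complexity at most $g$, since the circuit certifies itself.

\begin{lemma}\label{lem:operations}
Let $X,X_1,\dots,X_k$ have complexity at most $T$.
\begin{enumerate}
\item The set $X\times\R^q$ has complexity at most $T+q$.
\item If $X_1,\dots,X_k\subseteq\R^p$ and $i\in[k]$, the set of points lying in at least $i$ of them has complexity at most $T+\log_2k$.
\item If $X\subseteq\R^p\times\R^d$ and $R>0$, the set $\{y:(y,w)\in X\text{ for some }|w|\le R\}$ has complexity at most $C(d+1)T$, whatever the value of $R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F,F_1,\dots,F_k$ be the defining functions. For the first item, add $q$ unused inputs. For the second, take the $i$--th smallest of $F_1(y),\dots,F_k(y)$. This function is continuous and definable, and at each point it equals one of $F_1,\dots,F_k$, so the union of their lists certifies it. For the third, the function $\max\{F(y,w),|w|^2-R^2\}$ is certified in the same way, by adding one circuit of size at most $CT$ to the list of $F$. Its minimum over $w$ defines the required set, and Lemma~\ref{lem:min} applies.
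\end{proof}

\begin{lemma}\label{lem:patterns}
Let $X_1,\dots,X_k\subseteq\R^p$ have complexity at most $T$. The number $\Pi$ of distinct \textit{patterns} $I(y)=\{i:y\in X_i\}$, for $y\in\R^p$, satisfies
\[
\log_2\Pi\le C(p+1)^2T^2+(p+1)\log_2(3k).
\]
\end{lemma}

\begin{proof}
We may assume $p\ge1$. Write $X_i=\{F_i\le0\}$, and choose a point $y_I$ for each pattern $I$. Choose $\varepsilon>0$ such that $F_i(y_I)\ge2\varepsilon$ whenever $i\notin I$, and $R>0$ such that $R^2\ge|y_I|^2+\varepsilon$ for all $I$. Define
\[
G_I(y)=\max\Big(\{|y|^2-R^2\}\cup\{F_i(y)-\varepsilon:i\in I\}\cup\{\varepsilon-F_i(y):i\notin I\}\Big),
\]
\[
V_I(a)=\min_y\big(G_I(y)+\langle a,y\rangle\big),\qquad a\in\R^p .
\]
The sets $U_I=\{G_I<0\}$ are pairwise disjoint, and $G_I(y_I)\le-\varepsilon$.

We first find $a$ for which the numbers $V_I(a)$ are distinct. Let $|a|<\varepsilon/(2R)$. At $y_I$, the function $G_I(y)+\langle a,y\rangle$ is smaller than $-\varepsilon/2$. Outside $U_I$, it is at least
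\[
\max\{0,|y|^2-R^2\}-|a||y|\ge-|a|R>-\varepsilon/2 .
\]
All its minimizers therefore lie in $U_I$. The function $V_I$ is finite and concave, hence locally Lipschitz and differentiable almost everywhere. Every minimizer is a supergradient of $V_I$, so $\nabla V_I(a)\in U_I$ wherever the gradient exists. Thus, for $I\ne J$, the gradient of $V_I-V_J$ is nonzero almost everywhere in the ball $|a|<\varepsilon/(2R)$. The gradient of a locally Lipschitz function vanishes almost everywhere on its zero set, so the zero set of $V_I-V_J$ in this ball has measure zero. Fix $a$ in the ball and outside these finitely many null sets.

We now count the possible values of $V_I(a)$. Consider $|y|^2-R^2$ and the functions $\pm(\Lambda-\varepsilon)$, with $\Lambda$ in the list of some $F_i$, and add $\langle a,y\rangle$ to each of them. The resulting list $\cL$ has at most $3k2^T$ members, of size at most $CT$, and it certifies $G_I+\langle a,\cdot\rangle$ \textit{for every $I$}. Apply Lemma~\ref{lem:min}, minimizing over all $p$ variables. It shows that every $V_I(a)$ is a critical value of a member of $\cL^{[p]}$. By Lemma~\ref{lem:circuit},
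\[
\Pi\le\big(3k2^T\big)^{p+1}\,2^{C(p+1)^2T^2},
\]
which gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

Fix a network with $L$ layers and size at most $N$, so that $L\le N$. Let $D_j$ be the total dimension of its first $j$ layers, with $D_0=0$. By Eq.~\eqref{eq:update}, the evolution of these layers does not depend on the later ones. The block $E_j(f)$ occupies fixed positions, so the action of this block on the first $j$ layers is a circuit $\Gamma_{j,f}$ from $\R^{D_j}$ to $\R^{D_j}$, of size at most $Nm_j^2$. Let $\Psi_{j,f}$ and $\Psi_{\mathsf{out}}$ be the smooth circuits that Lemma~\ref{lem:circuit} associates with $\Gamma_{j,f}$ and with $\mathsf{READOUT}$.

There are finitely many instances. We can therefore fix $R$ so large that, in every run on an instance, all states have norm at most $R$, and every evaluation of $\Gamma_{j,f}$ or $\mathsf{READOUT}$ is witnessed by a zero of the corresponding $\Psi$ with $|(\xi',v)|\le R$. Set
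\[
\delta=\frac1{2N^2},\qquad
\rho_{L+1}=\frac12,\quad T_{L+1}=N^3,\qquad
\rho_j=\delta,\quad T_j=N^4m_j^4\quad(j\in[L]).
\]
From $m_L=N^{20}$ and $m_j=m_{j+1}^{10}$ for $j<L$, we get
\begin{equation}\label{eq:gap}
N^{12}\,T_{j+1}^2\le m_j\qquad(j\in[L]).
\end{equation}

We define sets $P_j(x)\subseteq\R^{D_{j-1}}$, for $x\in[m_j]$, by downward induction on $j$. The last ones are
\[
P_{L+1}(x)=\{\xi\;:\;\Psi_{\mathsf{out}}(\xi,x,v)=0\text{ for some }|v|\le R\}.
\]
For $j\in[L]$, $x\in[m_j]$ and $f:[m_j]\to[m_{j+1}]$, let
\begin{align*}
Q_j(x,f)&=\big\{\xi\in\R^{D_j}:\Psi_{j,f}(\xi,\xi',v)=0\text{ and }\xi'\in P_{j+1}(f(x))\text{ for some }|(\xi',v)|\le R\big\},\\
W_j(x)&=\big\{\xi\in\R^{D_j}:\Pr\nolimits_f[\xi\in Q_j(x,f)]\ge\rho_{j+1}+\delta\big\},\\
P_j(x)&=\big\{u\in\R^{D_{j-1}}:(u,w)\in W_j(x)\text{ for some }|w|\le R\big\},
\end{align*}
where the probability is over a uniform table $f$. The list of a state $u$, in the sense of Section~\ref{sec:main}, is $\{x:u\in P_j(x)\}$.

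\begin{lemma}\label{lem:complexity}
If $N_0$ is large enough, every $P_j(x)$ has complexity at most $T_j$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:operations} throughout. The set $P_{L+1}(x)$ has complexity at most $CN^2\le T_{L+1}$. Assume the claim for $j+1$, and let $g=Nm_j^2$. By Eq.~\eqref{eq:gap}, $T_{j+1}\le g$. The set of triples $(\xi,\xi',v)$ with $\Psi_{j,f}=0$ and $\xi'\in P_{j+1}(f(x))$ then has complexity at most $Cg$. Projecting out at most $Cg$ variables shows that $Q_j(x,f)$ has complexity at most $Cg^2$. There are $m_{j+1}^{m_j}$ tables, so passing to $W_j(x)$ adds at most $m_j\log_2m_{j+1}\le g$. Finally, $w$ has at most $N$ coordinates. Hence $P_j(x)$ has complexity at most $CNg^2=CN^3m_j^4\le T_j$. The constant $C$ does not depend on $j$ or $L$.
\end{proof}

\begin{lemma}\label{lem:list}
If $N_0$ is large enough, every $u\in\R^{D_{j-1}}$ lies in at most $\rho_jm_j$ of the sets $P_j(x)$.
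\end{lemma}

\begin{proof}
For $j=L+1$, the claim holds because $\mathsf{READOUT}$ takes at most one value at each point. Assume it for $j+1$ and fix $u$. Let $X=\{x:u\in P_j(x)\}$, and suppose that $k=|X|\ge1$. For each $x\in X$, choose $w_x$ with $(u,w_x)\in W_j(x)$.

\textit{Summarizing a table.} Given $f$, run the first $j-1$ layers on $E_j(f)$ from the state $u$, and compute the parameters $\mu_t^j$ of layer $j$ along the block. None of this involves the state of layer $j$. Suppose first that the computation is defined. Let $u_f$ be the final state of the first $j-1$ layers, let $\mu_f$ be a parameter given by Eq.~\eqref{eq:scan} for the composition of the updates of layer $j$, and put $y_f=(u_f,\mu_f)$. Then, for all $x\in X$,
\begin{equation}\label{eq:summary}
(u,w_x)\in Q_j(x,f)\quad\Longrightarrow\quad\big(u_f,\Phi_j(\mu_f,w_x)\big)\in P_{j+1}(f(x)).
\end{equation}
If the computation is undefined, the left side of Eq.~\eqref{eq:summary} is false for all $x$, and we choose $y_f=(u_f,\mu_f)$ arbitrarily. In both cases $y_f\in\R^p$, where $p+1\le N$ by the definition of size.

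\textit{Counting the effects of a summary.} For $x\in X$ and $x'\in[m_{j+1}]$, let
\[
A_{x,x'}=\big\{(u',\mu):\Psi_{\Phi_j}\big((\mu,w_x),w',v\big)=0\text{ and }(u',w')\in P_{j+1}(x')\text{ for some }|(w',v)|\le R'\big\}.
\]
Here $R'$ is large enough to contain a witness for each of the finitely many evaluations $\Phi_j(\mu_f,w_x)$ that are defined. The right side of Eq.~\eqref{eq:summary} then implies $y_f\in A_{x,f(x)}$.

By Lemmas~\ref{lem:operations} and~\ref{lem:complexity}, each $A_{x,x'}$ has complexity at most $CNT_{j+1}$. There are at most $m_j^2$ of these sets. By Lemma~\ref{lem:patterns}, the number $\Pi$ of patterns $I(y)=\{(x,x'):y\in A_{x,x'}\}$ satisfies
\begin{equation}\label{eq:Pi}
\ln\Pi\le N^5\,T_{j+1}^2+N\log_2(3m_j^2).
\end{equation}
Moreover, $w'$ is determined by $\mu$ and $w_x$. By the inductive hypothesis, each pattern therefore contains at most $\rho_{j+1}m_{j+1}$ pairs $(x,x')$ with any given $x$.

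\textit{Comparing with a random table.} For a pattern $I$, let $Z_I(f)$ be the number of $x\in X$ with $(x,f(x))\in I$. For uniform $f$, this is a sum of $k$ independent indicators, each with mean at most $\rho_{j+1}$. By the definition of $W_j(x)$ and Eqs.~\eqref{eq:summary} and~\eqref{eq:hoeffding},
\[
k(\rho_{j+1}+\delta)\le\E\,Z_{I(y_f)}(f)\le\E\max_IZ_I(f)\le k\rho_{j+1}+\sqrt{(k\ln\Pi)/2}.
\]
Thus $k\le\ln\Pi/(2\delta^2)$. Using Eqs.~\eqref{eq:Pi} and~\eqref{eq:gap}, together with $N^{20}\le m_j$, we obtain
\[
\frac k\delta\le4N^6\ln\Pi\le4N^{11}T_{j+1}^2+4N^7\log_2(3m_j^2)\le\frac{4m_j}N+4m_j^{7/20}\log_2(3m_j^2)\le m_j
\]
when $N_0$ is large enough. Hence $k\le\delta m_j=\rho_jm_j$.
\end{proof}

We can now complete the proof of Theorem~\ref{th:main}.

\begin{proof}
Run the network on a random instance. For $j\in[L+1]$, let $u_j$ be the state of the first $j-1$ layers at the end of block $E_{j-1}$, and let
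\[
\pi_j=\Pr[u_j\in P_j(x_j)].
\]
By the choice of $R$, the probability of a correct answer is $\pi_{L+1}$.

For $j\in[L]$, let $w_j$ be the state of layer $j$ at the end of block $E_{j-1}$. Again by the choice of $R$, the event $u_{j+1}\in P_{j+1}(x_{j+1})$ implies $(u_j,w_j)\in Q_j(x_j,f_j)$. If $u_j\notin P_j(x_j)$, then $(u_j,w_j)\notin W_j(x_j)$. Since $f_j$ is uniform and independent of $(u_j,w_j,x_j)$, the event $(u_j,w_j)\in Q_j(x_j,f_j)$ then has conditional probability less than $\rho_{j+1}+\delta$. Therefore
\[
\pi_{j+1}\le\pi_j+\rho_{j+1}+\delta .
\]
The space $\R^{D_0}$ is a single point and $x_1$ is uniform, so Lemma~\ref{lem:list} gives $\pi_1\le\delta$. Summing over $j$,
\[
\pi_{L+1}\le\delta+(L-1)\,2\delta+\frac12+\delta=\frac12+\frac L{N^2}\le\frac12+\frac1N .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{th:hierarchy}}

Write the token at position $t$ as $(j_t,i_t,v_t)$, and set $h^0\equiv0$. For $j=0,\dots,L$, layer $j+1$ starts at $0$ and is updated by
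\[
h_t^{j+1}=h_{t-1}^{j+1}+\ReLU\Big(v_t-m_1\big(|j_t-j|+|i_t-h_{t-1}^j|\big)\Big),
\]
where $|z|=\ReLU(z)+\ReLU(-z)$. All quantities are integers and $1\le v_t\le m_1$. The increment is therefore $v_t$ if $j_t=j$ and $i_t=h^j_{t-1}$, and zero otherwise. By induction, layer $j+1$ holds $x_{j+1}$ from the end of block $E_j$ onwards. The readout returns the state of layer $L+1$, which proves the first item.

For the second item, we may assume $N_0\ge7$, so that $1/2+1/N<2/3$. Theorem~\ref{th:main} then gives $s>N$. The claim follows from $n=1+\sum_{j\in[L]}m_j\le2m_1=2N^{2\cdot10^L}$. \qed

\subsection{Proof of Theorem \ref{th:fold}}

We construct an admissible encoding of the pointer task over $\{\inc,\dec,\abs\}$. The following lemma implements a table by folding the integer line repeatedly.

\begin{lemma}\label{lem:fold}
Let $\Delta'$ be a positive even integer, let $f:[m]\to[m']$, and put $B=\Delta'm'$ and $\Delta=3B$. There is a word of length exactly $(m-1)(\Delta+1)+B$ that maps the value $\Delta(x-1)$ to $\Delta'(f(x)-1)$, for every $x\in[m]$.
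\end{lemma}

\begin{proof}
Let $\tau_x=\Delta'(f(x)-1)$, which is an even integer in $[0,B]$, and let $\epsilon_i=(-1)^{m-i}$. We build the word in stages. At stage $i\in[m]$, the initial value $\Delta(x-1)$ will have become
\[
\epsilon_i(\tau_x-\tau_i)\quad\text{if }x\le i,\qquad\qquad\Delta(x-i)\quad\text{if }x\ge i .
\]
The empty word achieves this for $i=1$. To pass from $i$ to $i+1$, append
\[
\dec^{\,b}\;\abs\;\dec^{\,\Delta-b},\qquad\text{where }b=\frac{\Delta+\epsilon_i(\tau_{i+1}-\tau_i)}2 .
\]
The number $b$ is an integer in $[B,2B]$. This word has $\Delta+1$ letters. It maps $v$ to $v-\Delta$ if $v\ge b$, and to $2b-\Delta-v$ if $v\le b$. For $x\ge i+1$, the current value is at least $\Delta\ge b$, and it becomes $\Delta(x-i-1)$. For $x\le i$, the current value is at most $B\le b$, and it becomes
\[
\epsilon_i(\tau_{i+1}-\tau_i)-\epsilon_i(\tau_x-\tau_i)=\epsilon_{i+1}(\tau_x-\tau_{i+1}).
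\]
At stage $m$ the value is $\tau_x-\tau_m$. Appending $\inc^{(B+\tau_m)/2}\,\dec^{(B-\tau_m)/2}$, which has $B$ letters, turns it into $\tau_x$.
\end{proof}

Let $a=(n/2)^{1/(4\cdot10^L)}$, and take $N_0$ to be an integer. If $a<N_0$, then $s\ge1>a/N_0$. Otherwise, put $N=\lfloor a\rfloor$ and consider $\Ptr(L,N)$.

Let $\Delta_{L+1}=2$ and $\Delta_j=3\Delta_{j+1}m_{j+1}$. We have $\Delta_j\le m_j/2$ for all $j\in[L]$. Indeed, $\Delta_L=12$, and for $j<L$ induction gives $\Delta_j\le\frac32m_{j+1}^2\le m_j/2$. Let $E_j(f)$ be the word of Lemma~\ref{lem:fold} for $f$ and $\Delta'=\Delta_{j+1}$. Its length does not depend on $f$ and is at most $2m_j\Delta_j\le m_j^2$. Let $E_0(x)$ be a word of exactly $\Delta_1m_1$ increments and decrements with total $\Delta_1(x-1)$, which exists because $\Delta_1$ is even. The whole encoding has length at most
\[
\frac{m_1^2}2+\sum_{j\in[L]}m_j^2\le2m_1^2=2N^{4\cdot10^L}\le n .
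\]
We make the length exactly $n$ by starting $E_0$ with copies of $\abs$, which leave the value $0$ unchanged.

This encoding is admissible, and the final value of the encoded word is $2(x_{L+1}-1)$. A network that decides $\Fold$ on the words of length $n$ therefore solves every instance of $\Ptr(L,N)$. By Theorem~\ref{th:main}, $s\ge N+1>a$. In both cases $s\ge c\,n^{1/(4\cdot10^L)}$, with $c=1/(2N_0)$. Finally, if $s=(\log n)^{O(1)}$, this inequality forces $10^L=\Omega(\log n/\log\log n)$, so that $L=\Omega(\log\log n)$. \qed

\end{document}
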